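# Platooning of Connected Vehicles under Independent Packet Loss: Critical Size, Almost Sure Divergence, and a Scalable Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect links, fixed identical gains can stabilize a homogeneous platoon with an undirected topology at every size. We show that packet loss destroys this property. We consider linear third-order vehicles sampled with period $\delta$. Each directed packet is lost independently with probability $q$, and the corresponding feedback term is omitted. Let $\nu=\delta q/(1-q)$. For bounded-range topologies that link consecutive followers, the mean-square stability threshold for $\nu$ is inversely proportional to the longest run of followers without the leader's information. For the bidirectional topology with $N$ followers, the threshold satisfies $\nu N\to2.878\ldots\times(k_v/k_p-\tau-\delta/2)$. For every $q\in(0,1)$, under an observability condition and sufficiently fast sampling, a bidirectional platoon with $N\ge C/\nu$ also diverges almost surely from every nonzero initial state. Finally, if each vehicle holds its last received relative error and $\delta\le c(1-q)^2$, then mean-square stability and the loss-free order of the $\gamma$-gain are recovered on every bounded-degree undirected topology.

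**Index Terms:** Connected vehicles, platoon control, packet loss, stochastic stability, topology design.

## I. Introduction

A platoon controller should keep working when vehicles are added. Undirected topologies are attractive for this reason: one set of gains can stabilize platoons of all sizes [2]. Zheng, Li, Li and Ren [1] quantified the cost in robustness. They showed that the $\gamma$-gain is at least $1/(k_p\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue of the pinned Laplacian, and recommended mini-platoons whose first vehicles hear the leader. Their analysis assumes perfect links, and leaves packet loss as an open direction.

Known limitations of such platoons concern performance. The $\mathcal H_\infty$ gain of a symmetric bidirectional string grows as $N^3$ [3], and additive noise produces local errors whose variance grows with $N$ [4]. Tegling, Bamieh and Sandberg [5] proved that stability itself is lost in large networks for agents with three or more integrators, and for double integrators on certain directed graphs. Double integrators on undirected graphs remain stable in their analysis.

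Random link failures are usually treated as multiplicative noise, for which a mean-square small-gain criterion is available [6], [7]. It has been applied to first-order consensus on large lattices [7], [8]. On circulant graphs, the algorithm of [7] converges for every failure probability below one. For vehicles, mean-square conditions are known for predecessor following [9], and for general agents there are exact conditions when all channels fail together [10]. Whether to zero or to hold a lost signal has no universal answer for a single loop [11]. To our knowledge, these works do not determine the largest undirected platoon that survives a given loss rate.

This paper answers that question for the vehicles and the identical controller of [1]. The contributions are:

1. When lost terms are omitted, we determine the mean-square threshold up to constants for all bounded-range topologies that link consecutive followers, with arbitrary pinning. For the bidirectional topology we find the exact asymptotic constant. With fixed gains, any positive loss rate therefore requires a number of pinned followers proportional to $N$ in this class.
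2. We prove almost sure exponential divergence of bidirectional platoons with $N\ge C/\nu$, under fast sampling and an observability condition. Mean-square instability alone would not imply this, since it can be caused by rare sample paths.
3. We show that holding the last received relative error removes the size limit on every bounded-degree undirected topology, provided $\delta\le c(1-q)^2$.

The mechanism behind the first result combines the variance growth of [4] with the criterion of [6], [7]. A packet lost in one direction produces an unbalanced force, which excites long, weakly damped waves. These waves enlarge the forces produced by later losses.

Section II states the problem. Sections III and IV treat mean-square and almost sure behavior. Section V discusses design, Section VI evaluates the threshold, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\mathbf 1_i$ is a coordinate vector, $\mathrm j=\sqrt{-1}$, and $\operatorname{spr}$ is the spectral radius. Positive constants $c,C$ may change between lines. They depend only on the vehicle, the gains, and the bounds $\bar d,\bar\delta,h$ introduced below. We write $f\asymp g$ for $cg\le f\le Cg$.

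## II. Problem Statement

### A. Vehicle Dynamics and Communication Topology

The leader, indexed by $0$, has constant speed. The tracking errors of follower $i\in\{1,\dots,N\}$ obey

$$\dot{\hat p}_i=\hat v_i,\qquad \dot{\hat v}_i=a_i,\qquad \tau\dot a_i+a_i=u_i+w_i .$$

Let $X$, $Y$ and $W$ collect the states, position errors and disturbances.

The graph among followers is undirected, with Laplacian $\mathcal L$. The diagonal $0$–$1$ matrix $\mathcal P$ marks the followers pinned to the leader. The set $\mathbb I_i$ contains the neighbors of $i$, including $0$ if $i$ is pinned. Every follower has a path to the leader, and $|\mathbb I_i|\le\bar d$. Thus $M=\mathcal L+\mathcal P$ has eigenvalues $\lambda_k\in(0,2\bar d]$ and orthonormal eigenvectors $\phi_k$. The number $R_i=(M^{-1})_{ii}$ is the effective resistance between follower $i$ and the leader.

In the *bidirectional* (BD) topology, the followers form a path and only follower $1$ is pinned. Each mini-platoon is a BD platoon.

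### B. Distributed Controller with Packet Loss

Put $s_i=k_p\hat p_i+k_v\hat v_i+k_aa_i$ and $s_0=0$. On $[n\delta,(n+1)\delta)$, apply

$$u_i=-\frac1{1-q}\sum_{j\in\mathbb I_i}\theta_{ij}(n)\,\big(s_i(n)-s_j(n)\big).\tag{1}$$

The variables $\theta_{ij}(n)\in\{0,1\}$ vanish with probability $q\in(0,1)$. They are independent over time and over ordered pairs. The factor $1/(1-q)$ only rescales the coupling strength, so that the mean dynamics are the loss-free dynamics. Define

$$\nu=\frac{\delta q}{1-q},\qquad \kappa=k_v-\tau k_p-\frac{\delta k_p}2,\qquad \beta=k_a-\tau(k_v-\tau k_p).$$

**Assumption 1.** We have $k_p>0$, $k_a\ge0$, $k_v>\tau k_p$ and $\delta\le\bar\delta$. Here $\bar\delta\le1$ is such that, for all sampling periods in $(0,\bar\delta]$, $\kappa>0$ and the loop $u=-\lambda s$ stabilizes one vehicle for every $\lambda\in(0,2\bar d]$.

This assumption is in force throughout. The proof of Lemma 1 shows that such a $\bar\delta$ exists.

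**Definition 1.** The platoon is *mean-square (MS) stable* if $\sum_n\mathbb E|X(n)|^2<\infty$ for $W=0$ and every initial state. Its *$\gamma$-gain* is the supremum of $(\mathbb E\|Y\|_{\mathcal L_2}^2)^{1/2}/\|W\|_{\mathcal L_2}$ over deterministic $W\neq0$, from zero initial state.

If MS stability fails, then $\gamma=\infty$. Indeed, a disturbance can reach any state within one sampling interval, and the positions over an undisturbed interval determine the state.

### C. Formulation of Closed-loop Dynamics

With $\Delta_{ij}=\theta_{ij}/(1-q)-1$, the controller is

$$u=-Ms+d,\qquad d_i=-\sum_{j\in\mathbb I_i}\Delta_{ij}(s_i-s_j).$$

Let $e_i(s)=\sum_{j\in\mathbb I_i}|s_i-s_j|^2$ and $y=M^{1/2}s$. Given the past, the $d_i$ are independent and centered, and

$$\mathbb E[(\delta d_i)^2\mid\text{past}]=\delta\nu\,e_i(s),\qquad |y|^2\le\sum_ie_i(s)\le2|y|^2.\tag{2}$$

Set $\eta=\hat v+\tau a$, $\xi=\hat p+\tau\hat v-\delta\eta/2$ and $\alpha=(1-e^{-\delta/\tau})/\delta$. For $W=0$, the sampled vehicle is exactly

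$$\xi^+=\xi+\delta\eta,\quad \eta^+=\eta+\delta u,\quad a^+=a+\delta\alpha(u-a),\quad s=k_p\xi+(\kappa+\delta k_p)\eta+\beta a.$$

In the variable $D=(\text{shift}-1)/\delta$, its transfer function from $u$ to $s$ is

$$H(D)=\frac{k_p}{D^2}+\frac{\kappa+\delta k_p}{D}+\frac{\beta\alpha}{D+\alpha}.$$

Projection onto $\phi_k$ gives a *mode* with $u=-\lambda s+d$ and $y=\omega s$, where $\lambda=\lambda_k$ and $\omega=\sqrt\lambda$.

**Lemma 1.** Each mode has a quadratic form $V\asymp\lambda\xi^2+\eta^2+a^2$ such that $y^2\le CV$, and $V^+\le(1-c\delta\lambda)V$ when $d=0$. The input changes the state by a vector of $V$-norm at most $C\delta|d|$.

Moreover, there is $\omega_0>0$ such that every *slow* mode, meaning $\omega\le\omega_0$, has coordinates $z\in\mathbb C$, $\zeta\in\mathbb R$ with $V=|z|^2+\zeta^2$ and

$$z^+=rz+\delta bd,\qquad y=\operatorname{Im}z+O(\omega)\zeta.$$

When $d=0$, $|\zeta^+|\le(1-c\delta)|\zeta|$. With $c_0=\sqrt{k_p}$, we have $r=1+\delta\mu(\omega)$, $\mu(0)=0$, and

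$$\mu'(\omega)=\mathrm jc_0+O(\omega),\qquad b=c_0+O(\omega),\qquad |r|^2=1-\delta\kappa\lambda+O(\delta\omega^3).$$

*Proof.* In the coordinates $(\omega\xi,\eta,a)$, the update matrix is $I+\delta\mathcal A(\omega)$, where $\mathcal A$ is polynomial in $\omega$ and $\mathcal A(0)=\operatorname{diag}(0,0,-\alpha)$. For small $\omega$, the fast eigenvalue separates analytically. The remaining block is $\omega$ times an analytic perturbation of $\begin{pmatrix}0&1\\-k_p&0\end{pmatrix}$, whose eigenvalues are simple. This gives analytic coordinates with $z=c_0\eta+\mathrm jk_p\omega\xi+O(\omega)\sqrt V$, normalized so that $y=\operatorname{Im}z$ on the slow subspace.

Solving $1+\lambda H(\mu)=0$ gives $\mu=\mathrm jc_0\omega-(\kappa+\delta k_p)\lambda/2+O(\omega^3)$, and hence the formula for $|r|^2$. All estimates are uniform for $\delta\in[0,\bar\delta]$.

For $\omega\ge\omega_0$, take $V$ from the solution of $\mathcal A^TP+P\mathcal A+\delta\mathcal A^TP\mathcal A=-I$. The parameter set is compact after adding $\delta=0$, where stability is the Routh condition $(1+\lambda k_a)k_v>\tau k_p$. ∎

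Let $g_\lambda(n)$ be the response of $s$ to the impulse $\delta d(0)=1$. For an unforced mode, $|s^+-s|\le C\delta\sqrt V$. Hence $g_\lambda(0)=0$, $|g_\lambda(1)|\le C$, and for $n\ge1$,

$$\sqrt\lambda\,|g_\lambda(n)|+\delta^{-1}|g_\lambda(n+1)-g_\lambda(n)|\le Ce^{-c\lambda n\delta}.\tag{3}$$

## III. Mean-Square Robustness Analysis

### A. General Undirected Topologies

**Theorem 1.** If $\nu\max_iR_i\le c$, then the platoon (1) is MS stable and $\gamma\le C\lambda_{\min}^{-3/2}$. If losses between followers are instead reciprocal ($\theta_{ij}=\theta_{ji}$, independent over links), then $\nu\le c$ suffices.

*Proof.* Let $\mathcal V=\sum_kV_k/\lambda_k$. By (2), the losses add to $\mathbb E\mathcal V$ in one step at most

$$C\delta^2\,\mathbb E\,d^TM^{-1}d=C\delta\nu\sum_iR_i\,\mathbb Ee_i(s)\le C\delta\nu\max_iR_i\sum_k\mathbb EV_k.$$

Let $\bar w(n)^2$ be the average of $|W|^2$ over the $n$th interval. Lemma 1 and Young's inequality give

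$$\mathbb E\mathcal V^+\le\mathbb E\mathcal V-c\delta\sum_k\mathbb EV_k+C\delta\lambda_{\min}^{-2}\bar w^2.$$

Summation proves stability. From zero initial state it also gives

$$\delta\sum_{n,k}\mathbb EV_k(n)\le C\lambda_{\min}^{-2}\|W\|_{\mathcal L_2}^2.\tag{4}$$

Throughout the $n$th interval, $|Y|^2\le C\lambda_{\min}^{-1}\sum_kV_k+C\delta^2(|d|^2+\bar w^2)$. Together with (2), this bounds $\gamma$.

With reciprocal losses, a link acts through $\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_0=0$. The resistance $(\mathbf 1_i-\mathbf 1_j)^TM^{-1}(\mathbf 1_i-\mathbf 1_j)$ across a link is at most one, and it replaces $R_i$ above. ∎

**Remark 1.** The order $\lambda_{\min}^{-3/2}$ is that of the loss-free platoon in [1]. To see this, evaluate its slowest modal transfer function at the frequency $\sqrt{\lambda k_p/(1+\lambda k_a)}$.

For necessity we use the following form of the criterion in [6], [7]. Let $g_M(n)=\sum_kg_{\lambda_k}(n)\phi_k\phi_k^T$, and define the nonnegative matrix

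$$K_{ji}=\delta\sum_ne_j\big(g_M(n)\mathbf 1_i\big).$$

**Lemma 2.** The platoon (1) is MS stable if and only if $\nu\operatorname{spr}K<1$.

*Proof.* Put $E_j=\delta\sum_n\mathbb Ee_j(s(n))$, and let $\bar E$ be its loss-free value. The impulses $\delta d_i(n)$ are orthogonal, so $E=\bar E+\nu KE$. Truncated sums satisfy the corresponding inequality.

If $\nu\operatorname{spr}K<1$, then $E$ is finite. The state is then the response of a stable system to an input of finite expected energy. Conversely, suppose the platoon is MS stable. Summing over a basis of initial states makes $\bar E$ strictly positive. Then $\nu KE<E$ entrywise, so $\nu\operatorname{spr}K<1$. ∎

### B. Topologies with Bounded Communication Range

**Theorem 2.** Suppose that consecutive followers are linked, and that links between followers span at most $h$ positions. Let the pinned set be any nonempty set, and let $\ell-1$ be the length of the longest run of unpinned followers.

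1. If $\nu\ell\le c$, then the platoon (1) is MS stable and $\gamma\le C\ell^3$.
2. If $\nu\ell\ge C$, then it is not MS stable and $\gamma=\infty$.

*Proof.* Write $\lambda=\lambda_{\min}$. Paths to the nearest pinned follower give $R_i\le\ell$ and $\lambda\ge c\ell^{-2}$. A tent function on the longest run gives $\lambda\le C\ell^{-2}$. The first statement now follows from Theorem 1. For the second, we prove $\operatorname{spr}K\ge c\ell$.

Parseval's identity gives

$$K_{ji}=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}e_j\big((M-\Sigma(\varpi))^{-1}\mathbf 1_i\big)\,d\varpi,\tag{5}$$

where $\Sigma(\varpi)=-1/H((e^{\mathrm j\varpi\delta}-1)/\delta)=\varpi^2/k_p+O(|\varpi|^3)$.

If $\ell$ is bounded, then $|\Sigma|\le\lambda/2$ on a fixed frequency interval. There $\operatorname{Re}(M(M-\Sigma)^{-1})_{ii}\ge2/3$. Since $e_i(f)\ge|(Mf)_i|^2/\bar d$, we get $K_{ii}\ge c$. We may therefore assume that $\ell$ is large.

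*Step 1: localizing the lowest mode.* Let $\phi>0$ be the eigenvector for $\lambda$, scaled to have maximum one. For any real vector $\chi$, with entrywise products,

$$(\chi\phi)^T(M-\lambda)(\chi\phi)=\sum_{\{i,j\}}\phi_i\phi_j(\chi_i-\chi_j)^2,\tag{6}$$

where the sum is over links between followers. Cutoffs of slope $1/\ell$ show that $\sum e_j(\phi)\le C/\ell$ over any interval of length $4\ell$.

Test $M\phi=\lambda\phi$ against a tent of height one and radius $\ell$, centered at a pinned follower $i$. Cauchy–Schwarz gives $\phi_i\le C\lambda\ell+C/\ell\le C/\ell$. Since $M\phi\ge0$, neighboring entries of $\phi$ differ by a factor of at most $\bar d$. Thus $\phi\le C/\ell$ within distance $h$ of every pinned follower.

The maximum of $\phi$ therefore lies in an unpinned run. Let $\psi$ be $\phi$ restricted to that run. By (6),

$$\psi^T(M-\lambda)\psi\le C\ell^{-2},\qquad |\psi|^2\le\ell.$$

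The local energy bound also shows that $\psi\ge1/2$ on an interval of length $c\ell$.

*Step 2: a large response inside the run.* Let $\sigma=A\ell^{-3}$ with $A\ge1$, and take $\ell$ so large that $\lambda'=\lambda-\sigma\ge\lambda/2$. Constants in this step do not depend on $A$. For $i$ in the interval just found, put $f=(M-\lambda')^{-1}\mathbf 1_i$. Then

$$f_i\ge\frac{\psi_i^2}{\psi^T(M-\lambda')\psi}\ge\frac c{\sigma\ell},\qquad f^TMf\le\frac{\lambda^2}{\sigma^2}R_i\le\frac C{\sigma^2\ell^3}.$$

Since $|f_j-f_i|^2\le|j-i|\,f^TMf$, there is a subinterval $S$ of length $c\ell$ such that $f_j\ge c/(\sigma\ell)$ for all $i,j\in S$.

Let $\chi$ be a tent of height one on $S$. Then $\chi^TM\chi\le C/\ell$, whereas $\chi^TMf=\lambda'\chi^Tf+\chi_i\ge c/(\sigma\ell^2)$. Cauchy–Schwarz over the links meeting $S$ gives

$$\sum_{j\in S}e_j(f)\ge c\,\sigma^{-2}\ell^{-3}\qquad(i\in S).\tag{7}$$

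*Step 3: integration over the resonance.* If $|\varpi-\sqrt{k_p\lambda'}|\le\ell^{-2}$, then $|\Sigma-\lambda'|\le C\sigma/A$. For large $A$, replacing $\lambda'$ by $\Sigma$ changes $M^{1/2}f$ by at most $(C/A)|M^{1/2}f|$. Fix $A$ so large that (7) persists with a smaller constant.

Equation (5) now gives $\sum_{j\in S}K_{ji}\ge c\ell$ for every $i\in S$. Since $K$ is nonnegative, $\operatorname{spr}K\ge c\ell$. ∎

### C. Exact Threshold for the Bidirectional Topology

For BD, put $\Lambda=2N+1$ and label the modes by their wave numbers $k=(2m-1)\pi/\Lambda$, $1\le m\le N$. Then $\omega_k=2\sin(k/2)$, and

$$\phi_k(i)=\frac{2\sin ki}{\sqrt\Lambda},\qquad s_i-s_{i-1}=\frac2{\sqrt\Lambda}\sum_ky_k\cos k(i-\tfrac12).\tag{8}$$

For slow modes, Lemma 1 and the inequality $|1-r\bar r'|\ge|r-r'|$ in the unit disc give

$$|1-r_k\bar r_l|\ge c\delta|k-l|,\qquad |1-r_kr_l|\ge c\delta(k+l).\tag{9}$$

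**Theorem 3.** Let $z_*=1.1996\ldots$ solve $z\tanh z=1$. The BD platoon (1) is MS stable exactly when $\nu<\nu_c(N,\delta)$, where, uniformly in $\delta\le\bar\delta$,

$$N\nu_c=\big(2z_*^2+o(1)\big)\Big(\frac{k_v}{k_p}-\tau-\frac\delta2\Big)\qquad(N\to\infty).$$

*Proof.* By Lemma 2, $\nu_c=1/\operatorname{spr}K$. Regard $K/N$ as the operator on $L^1[0,1]$ with step kernel $K_{\lceil Nx'\rceil,\lceil Nx\rceil}$.

By (3) and (8), the modes with $m>m_0$ contribute at most $C/m_0$ to its norm. Their cross terms with the other modes contribute at most $C/\sqrt{m_0}$. For the first $m_0$ modes, Lemma 1 and (9) give

$$\delta\sum_n\lambda_kg_{\lambda_k}(n)^2=(1+o(1))\frac{k_p}{2\kappa\lambda_k}\asymp N^2,$$

while the corresponding sums for two distinct modes are $O(N)$.

Each $e_j$ with $j<N$ contains two links. Hence $(\kappa/k_p)K/N$ converges in operator norm to the operator with kernel

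$$\mathcal K(x',x)=4\sum_{m\ge1}\frac{\sin^2(\vartheta_mx)\cos^2(\vartheta_mx')}{\vartheta_m^2}=x+(x-x')_+-(x+x'-1)_+,$$

where $\vartheta_m=(m-\frac12)\pi$. The last equality follows from $\sum_m\cos(\vartheta_mt)/\vartheta_m^2=(1-|t|)/2$ for $|t|\le2$, extended with period four. The limit operator is compact, so the spectral radii converge.

For $F(x)=\int_0^1f(x')\mathcal K(x',x)\,dx'$, we have

$$F(0)=0,\qquad F'(0)=\int_0^1f,\qquad F''(x)=f(x)-f(1-x).$$

It follows that $f(x)=\sinh z_*+\sinh(z_*(2x-1))$ satisfies $F=f/(2z_*^2)$. This $f$ is positive on $(0,1]$. Pairing it with the nonnegative Krein–Rutman eigenfunction shows that the spectral radius is $1/(2z_*^2)$. ∎

**Remark 2.** Multiplying all gains by a common factor does not change this limit, as long as Assumption 1 holds. A larger coupling strength, which improves the $\gamma$-gain in [1], therefore leaves the critical size unchanged to leading order.

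## IV. Almost Sure Divergence of Bidirectional Platoons

Noise acting along the current state tends to decrease its logarithm, even when it increases its second moment. We will show that the impulses caused by losses spread over many directions, and use a norm that rewards this spreading.

Throughout this section the topology is BD, $W=0$, and $\beta\ne0$. The last condition makes the vehicle observable from $s$.

### A. Energy and Wave Coordinates

Let $L=A/\nu$ and assume $N\ge BL$. Large constants $A,B$ and a small constant $\varepsilon$ will be chosen independently of $q$. Constants $C'$ may depend on $q,A,B,\varepsilon$ and on the order of a moment. The symbol $o(1)$ refers to $\delta\to0$, equivalently $L\to\infty$, uniformly in $N$ and in the state.

Signals are now indexed by $t\in\delta\mathbb N$. Time horizons are rounded to this grid, and $\int_0^T$ means $\delta\sum_{0\le t<T}$. Starting from a given state, write $X=\bar X+\tilde X$, where $\bar X=\mathbb EX$ is the loss-free trajectory. The estimates below hold for any starting time.

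With $\psi_k=\min(1,kL^2)$, define

$$\mathcal E=\sum_k\big[\psi_k^2V_k+(1-\psi_k^2)(\operatorname{Im}z_k)^2\big],$$

and let $\mathcal E_0$ be its initial value. This form has four properties.

- **(E1)** $|y|^2\le C\mathcal E$ and $\mathcal E(\bar X(t))\le e^{Ct/L^2}\mathcal E_0$.
- **(E2)** The loss-free response to a unit impulse at one vehicle has $\mathcal E\le C(1+t)^{-1/2}$ at time $t$.
- **(E3)** On every sample path, one step changes $\log\mathcal E$ by at most $C'\delta$ in absolute value.
- **(E4)** $\int_0^1|\bar y|^2\ge cL^{-4}\mathcal E_0$.

For (E1) and (E3), use Lemma 1 and $|d|\le C'|y|$. When $\psi_k<1$, an unforced step changes $z_k$ by at most $C\delta k|z_k|=C\delta L^{-2}\psi_k|z_k|$.

For (E2), bound the energy by $CN^{-1}\sum_ke^{-ck^2t}$.

For (E4), note that output feedback preserves observability. Compactness in $\lambda\in[0,4]$ gives $\int_0^1\bar y_k^2\ge c\lambda_k(\xi_k^2+\eta_k^2+a_k^2)$ for small $\delta$. The $k$th term of $\mathcal E$ is at most $CL^4\lambda_k(\xi_k^2+\eta_k^2+a_k^2)$.

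There are $J\asymp N/L$ modes in the band $1/L\le k\le2/L$. On this band, define vectors in $\mathbb C^J$ by

$$Z_k(t)=e^{-\mathrm jc_0kt}z_k(t)/b_k,\qquad \mathbf e(u)_k=J^{-1/2}e^{-\mathrm jku}.$$

Thus $|Z|^2\le C\mathcal E$. The vectors $\mathbf e(m\Lambda/J)$, $0\le m<J$, form an orthonormal *packet basis*. The Dirichlet kernel gives

$$|\langle\mathbf e(u),\mathbf e(u')\rangle|\le\frac{CL}{\operatorname{dist}(u-u',\Lambda\mathbb Z)}.\tag{10}$$

By Lemma 1 and (8),

$$Z(t+\delta)=\big(I+O(\delta/L^2)\big)Z(t)+\delta\sum_id_i(t)f_{i,t},\tag{11}$$

where the matrix is diagonal and

$$f_{i,t}=-\mathrm j\sqrt{J/\Lambda}\,\big[\mathbf e(c_0(t+\delta)-i)-\mathbf e(c_0(t+\delta)+i)\big].$$

Each impulse therefore creates two packets. We have

$$cL^{-3}\le|f_{i,t}|^2=\sum_{\text{band}}\phi_k(i)^2\le C/L.\tag{12}$$

For the lower bound, use (8) directly when $i$ is within $L/2$ of $0$ or $\Lambda/2$. For other $i$, the modulus of the overlap of the two packets is at most $1-c$.

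Finally, put

$$\Gamma(T)=\int_0^T\sum_id_i(t)f_{i,t},\qquad \mathcal I=\int_0^T|\bar y|^2.$$

For $L\le T\le L^{1.99}$, (E1) gives $\mathcal I\le CT\mathcal E_0$.

### B. Moments, Spreading and Recovery

**Lemma 3.** Fix $p\ge1$, and let $\|\cdot\|_p$ be the $p$th moment norm. For $L\le T\le L^{1.99}$ and small $\delta$,

$$\int_0^T\big\||y|^2\big\|_p\le3\mathcal I,\qquad \|\mathcal E(\tilde X(T))\|_p\le\frac{C'\nu\mathcal I}{\sqrt T},\qquad \Big\|\max_{t\le T}|\Gamma(t)|^2\Big\|_p\le\frac{C'\nu\mathcal I}L.$$

*Proof.* We first record a Turán-type inequality. Apply Cayley–Hamilton to the power of a modal update matrix corresponding to time $t'$. Its eigenvalues lie in the unit disc, so

$$|\bar y_k(t)|\le3\sum_{m=1}^3|\bar y_k(t-mt')|.$$

Squaring and averaging over $0<t'\le t/3$ gives

$$|\bar y_k(t)|^2\le\frac CT\int_0^T|\bar y_k|^2\qquad(T/2\le t\le T).\tag{13}$$

The same holds for the loss-free trajectory of $\operatorname{Im}z_k$.

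Let $G(t)=\|\mathcal E(\tilde X(t))\|_p$ and $\varkappa(t)=(1+t)^{-1/2}$. Burkholder's inequality [12] bounds the $2p$th moment norm of the maximum of a Hilbert-valued martingale by a constant times that of its square function. Together with (E1) and (E2), it gives

$$G\le C'\nu\,\varkappa*(|\bar y|^2+G),$$

where the convolution has weight $\delta$. Since $\nu\sqrt T=o(1)$, summation yields $\int_0^TG\le C'\nu\sqrt T\,\mathcal I$. This proves the first claim. The third follows from it by Burkholder's inequality and (12).

Substitute the inequality for $G$ into itself, and use $\varkappa*\varkappa\le C$. Then

$$G(T)\le C'\nu(\varkappa*|\bar y|^2)(T)+C'\nu^2\mathcal I.$$

By (13), $(\varkappa*|\bar y|^2)(T)\le C\mathcal I/\sqrt T$. This proves the second claim. ∎

**Lemma 4 (spreading).** Let $\Pi$ be an orthogonal projection on $\mathbb C^J$ whose kernel has dimension at most $m$, where $m\ge1$. If $B$ is large enough in terms of $m$, and $L\le T\le L^{1.99}$, then

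$$\mathbb E|\Pi\Gamma(T)|^2\ge\frac{c\nu}L\big(\mathcal I-C_m\mathcal E_0L\log L\big).$$

The constant $c$ does not depend on $m$.

*Proof.* Orthogonality and Jensen's inequality give

$$\mathbb E|\Pi\Gamma(T)|^2\ge\nu\int_0^T\sum_ie_i(\bar s(t))\,|\Pi f_{i,t}|^2.\tag{14}$$

Let $U\subset\mathbb R/\Lambda\mathbb Z$ be the set where $|(I-\Pi)\mathbf e(u)|\ge1/10$. The integral of $|(I-\Pi)\mathbf e(u)|^2$ over one period is at most $m\Lambda/J\le CmL$. Also $|\mathbf e'(u)|\le2/L$. Hence $U$ is covered by $Cm$ arcs of length $L$.

Call $(i,t)$ *exceptional* if $i$ is within $C_0L$ of either end, or if $2c_0(t+\delta)\in U+U$. Choose $C_0$ so that (10) bounds the overlap of the two packets by $1/10$ outside the end layers.

For a nonexceptional pair, at least one packet is centered outside $U$. Pair the projected difference of the packets with that packet. The result has modulus at least $9/10-2/10$. Thus $|\Pi f_{i,t}|^2\ge c/L$.

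It remains to show that the exceptional part of $\int_0^T\sum_ie_i(\bar s)$ is at most

$$\mathcal I/2+C_m\mathcal E_0L\log L.\tag{15}$$

The times with $2c_0(t+\delta)\in U+U$ occupy a duration of at most $C_mL$ in any window of length $N$. We split $\bar y$ into three parts.

*Fast part.* The $\zeta_k$ terms and the modes that are not slow decay at a fixed rate. Their total contribution is at most $C\mathcal E_0$.

*Terms $\operatorname{Im}z_k$ with $k<L^{-2}$.* These occur only if $N>L^2>T$, and there are then at most $CNL^{-2}$ of them. By (8) and Cauchy–Schwarz, their contribution to each squared link difference is at most $CL^{-2}\mathcal E_0$. The end layers and the exceptional times therefore receive at most $C_mL\mathcal E_0$.

*Remaining terms $\operatorname{Im}z_k$.* Let $S(t)=\sum|z_k(t)|^2$ over these modes, along $\bar X$. This is nonincreasing, and $S(0)\le\mathcal E_0$. Divide time into windows of length $T'=\min(N,T)$. In a window starting at $t$, the exceptional times contribute at most $C_mLS(t)$.

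For an end layer, expand (8) into four series of complex exponentials. By (9) and geometric summation in space and time, the Gram entries of each series are at most

$$\frac CN\min\big(L,|k-l|^{-1}\big)\min\big(T',|k-l|^{-1}\big).$$

Their row sums are at most $CL\log(2T'/L)$. By the Schur test, the window's total exceptional contribution is at most $C_mL\log(2T'/L)S(t)$.

If $T\le N$, there is one window and (15) follows. Otherwise, use $|z|^2=2(\operatorname{Im}z)^2+\operatorname{Re}z^2$ and (9) to get $\int_0^TS\le C\mathcal I+CN\mathcal E_0$. By monotonicity, the sum of $S$ over the window starts is at most $C(\mathcal E_0+\mathcal I/N)$. The coefficient of $\mathcal I$ in the resulting bound is $C_m(L/N)\log(2N/L)$, which is small for large $B$. This proves (15).

The total over all pairs is at least $\mathcal I$, so (14) gives the claim. ∎

**Lemma 5 (recovery).** Let $T_2=500L^{1.95}$, with $B$ large and $\delta$ small. From every nonzero state,

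$$\mathbb P\big(\mathcal E(T_2)<L^{1/4}|Z(T_2)|^2\big)\ge L^{-17}.$$

*Proof.* Over times up to $T_2=o(L^2)$, the diagonal factors in (11) keep modulus at least $1/2$. Orthogonality gives

$$\mathbb E|Z(t)|^2\ge\tfrac14\big(|Z(0)|^2+\mathbb E|\Gamma(t)|^2\big).\tag{16}$$

Take $T=L^{1.95}$. For a slow mode of $\bar X$, compare the times $T$ and $T-t'$, where $t'=\min(T/2,1/(c_0k))$. Between them, $z_k$ does not grow and rotates through an angle whose sine is comparable to $\min(1,kT)$. Thus

$$\min(1,kT)\,|z_k(T)|\le C\big(|\operatorname{Im}z_k(T)|+|\operatorname{Im}z_k(T-t')|\big).$$

Since $\psi_k\le(L^2/T)\min(1,kT)$, inequality (13) and the decay of the fast part give

$$\mathcal E(\bar X(T))\le CL^{-1.85}(\mathcal I+\mathcal E_0).$$

Lemma 4 with $\Pi=I$, together with (16), gives $\mathcal I\le CL^2\,\mathbb E|Z(T)|^2+C\mathcal E_0L\log L$. Lemma 3 gives $\mathbb E\mathcal E(\tilde X(T))\le C'L^{-0.025}\mathcal E_0$. Therefore, from every state,

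$$\mathbb E\mathcal E(T)\le CL^{0.15}\,\mathbb E|Z(T)|^2+L^{-0.02}\mathcal E_0.$$

Iterate this 500 times, using the Markov property and (16):

$$\mathbb E\mathcal E(T_2)\le CL^{0.15}\,\mathbb E|Z(T_2)|^2+L^{-10}\mathcal E_0.$$

On the other hand, (12), (14), (16) and (E4) give $\mathbb E|Z(T_2)|^2\ge cL^{-8}\mathcal E_0$.

Hence $\Upsilon=L^{1/4}|Z(T_2)|^2-\mathcal E(T_2)$ has mean at least $L^{-8}\mathcal E_0$. By Lemma 3, $\|\Upsilon\|_2\le C'L^{1/4}\mathcal E_0$. Cauchy–Schwarz now gives $\mathbb P(\Upsilon>0)\ge L^{-17}$. ∎

### C. Exponential Growth of Almost Every Trajectory

**Theorem 4.** Consider the BD platoon (1) with $\beta\ne0$ and $W=0$. There are constants $c,C$, independent of $q$, with the following property. For every $q\in(0,1)$ there is $\delta_0(q)>0$ such that, if $\delta\le\delta_0(q)$ and $N\ge C/\nu$, then for every nonzero initial state,

$$\liminf_{t\to\infty}\frac1t\log|X(t)|\ge c\nu^2\qquad\text{almost surely.}$$

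*Proof.* Define the norm

$$\|Z\|_*=\max\{\operatorname{Re}\langle g,Z\rangle:\ |g|\le1,\ |g|_\infty\le\varepsilon\},$$

where $|g|_\infty$ is taken in the packet basis. This is a standard interpolation between the $\ell^1$ and $\ell^2$ norms, and $\varepsilon|Z|\le\|Z\|_*\le|Z|$.

Put $\rho=\mathcal E/\|Z\|_*^2\in[c,\infty]$, and call a state *good* if $\rho\le L^{0.4}$. Let

$$F(\rho)=\log\rho+(\rho/L^{0.3})^{200}\qquad(\rho\le L^{0.4}),$$

and extend $F$ as a constant for larger $\rho$. It is nondecreasing, and $|F|\le2L^{20}$. The potential $\Phi=\log\mathcal E-F(\rho)$ satisfies

$$\Phi\ge\log\|Z\|_*^2-(\rho/L^{0.3})^{200},\tag{17}$$

with equality at good states. We show that $\Phi$ has positive drift from every nonzero state.

*Step 1: growth of the norm from a good state.* Normalize $\|Z(0)\|_*=1$, so that $\mathcal E_0=\rho$. Take $T=L^{3/2}$ and $Q=\nu\mathcal I/L$. The band modes oscillate many times and barely decay during this interval. By (9), $\mathcal I\ge cT|Z(0)|^2-C\mathcal E_0$. Consequently,

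$$cA\,\frac T{L^2}\,|Z(0)|^2\le Q\le C'L^{-0.1}.\tag{18}$$

Let $\Theta=\mathcal E(\tilde X(T))/\mathcal E_0$. Lemma 3 gives, for each fixed $p$,

$$\|\Theta\|_p\le C'QL^{1/4}/\rho\le C'L^{-1/4},\qquad \big\|\max_{t\le T}|\Gamma(t)|^2\big\|_p\le C'Q.$$

The event $\mathcal G$ on which both $\Theta$ and $\max_{t\le T}|\Gamma(t)|$ are at most $L^{-0.01}$ therefore fails with probability smaller than any power of $1/L$. Restricting the expectations below to $\mathcal G$ has a negligible effect, even after multiplication by $L^{20}$.

Write $\Gamma=\Gamma(T)$. On $\mathcal G$, (11) and (18) give $|Z(T)-Z(0)-\Gamma|\le CQ/A$.

Let $g$ attain the maximum defining $\|Z(0)\|_*$. Let $\Pi$ project onto the orthogonal complement of the span of $g$, $Z(0)$, and the basis packets on which $g$ has modulus greater than $\varepsilon/2$. Its kernel has dimension at most $4\varepsilon^{-2}+2$. Put

$$G=\operatorname{Re}\langle g,\Gamma\rangle,\qquad P=|\Pi\Gamma|^2.$$

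On $\mathcal G$, the vector $(g+\Pi\Gamma)/\sqrt{1+P}$ is admissible in the definition of the norm. Hence $\|Z(0)+\Gamma\|_*\ge(1+G+P)/\sqrt{1+P}$, and

$$\log\|Z(T)\|_*^2\ge2G-G^2+P-C|\Gamma|^3-CQ/A.\tag{19}$$

By (10), the packet coordinates of $\mathbf e(u)$ decay as the reciprocal of the distance from its center. Bound the nearest $1/\varepsilon$ coordinates using $|g|_\infty\le\varepsilon$, and the rest using $|g|\le1$. This gives $|\langle g,\mathbf e(u)\rangle|\le C\sqrt\varepsilon$.

Since $\mathcal E_0L\log L=o(\mathcal I)$, Lemmas 3 and 4 yield

$$\mathbb EG=0,\qquad \mathbb EG^2\le C\varepsilon Q,\qquad \mathbb EP\ge cQ,\qquad \mathbb E|\Gamma|^3=o(Q).\tag{20}$$

Here $c,C$ do not depend on $\varepsilon$, $A$ or $q$. For small $\varepsilon$ and large $A$, we obtain

$$\mathbb E\big[\log\|Z(T)\|_*^2;\mathcal G\big]\ge cQ.\tag{21}$$

*Step 2: control of the ratio.* Expanding the quadratic form $\mathcal E$ and using (E1) and (18) gives

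$$\mathcal E(T)/\mathcal E_0\le1+CQ/A+2\Xi+\Theta,$$

where the cross term satisfies $\mathbb E\Xi=0$ and $\Xi^2\le C\Theta$. Combine this with (19). On $\mathcal G$ the resulting upper bound for $200\log(\rho(T)/\rho)$ is $o(1)$, so we can use $e^x\le1+x+x^2$. By (20),

$$\mathbb E\big[(\rho(T)/\rho)^{200};\mathcal G\big]\le1-cQ+C(\varepsilon+1/A)Q+C'QL^{1/4}/\rho+o(Q).$$

Now fix $\varepsilon$ small and $A$ large, so that (21) holds and the third term on the right is at most $cQ/2$. Then fix $B$ as required by Lemmas 4 and 5.

If $\rho$ exceeds a sufficiently large multiple of $L^{1/4}$, the last term in (17) has favorable drift. Otherwise, its prefactor $(\rho/L^{0.3})^{200}$ makes its adverse drift $o(Q)$. Outside $\mathcal G$, (E3) bounds the change in $\Phi$ by $C'L^{20}$. Thus, by (18) and (21), every good state satisfies

$$\mathbb E\Phi(T)-\Phi(0)\ge cQ\ge c\nu^2T/A.\tag{22}$$

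*Step 3: the other states.* From a state that is not good, run for time $T_2$. Since $F$ starts at its maximum, it cannot increase.

By Lemma 5, with probability at least $L^{-17}$ the final ratio is at most $\varepsilon^{-2}L^{1/4}\le L^{0.3}$. On that event, $F$ decreases by at least $L^{20}/2$. By (E3), $\log\mathcal E$ decreases by at most $C'T_2$ on every path. Hence

$$\mathbb E\Phi(T_2)-\Phi(0)\ge L^3/2-C'T_2\ge T_2.\tag{23}$$

*Step 4: conclusion.* Concatenate intervals of length $T$ or $T_2$, according to whether the current state is good. By (22) and (23), $\Phi(t)-c\nu^2t/A$ is a submartingale at their endpoints. Its increments are bounded by (E3).

The strong law for martingales with bounded increments gives $\liminf\Phi(t)/t\ge c\nu^2/A$ almost surely along the endpoints. The function $F$ is bounded, (E3) covers the intermediate times, and $\mathcal E\le C|X|^2$. The theorem follows, with the size condition $N\ge AB/\nu$. ∎

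## V. Synthesis of Loss-Tolerant Platoons

### A. Selection of Communication Topology

**Corollary 1.** Consider the controller (1) and the topologies of Theorem 2, with $\Omega$ pinned followers. MS stability requires

$$\Omega+1\ge c\nu N.$$

Conversely, if $\nu$ is below a constant, then mini-platoons of size at most $c/\nu$ are MS stable, with $\gamma\le C\nu^{-3}$ independently of $N$.

*Proof.* We have $(\Omega+1)\ell\ge N+1$. Apply Theorem 2 to the whole platoon for the first claim, and to each mini-platoon for the second. ∎

Within this class, mini-platoons thus use the least possible number of leader links, up to a constant factor. Their maximal size is set by stability.

### B. Holding the Last Relative Error

Theorem 1 shows that reciprocal losses impose no size limit, but a receiver cannot enforce reciprocity. Instead, let vehicle $i$ store the last *difference* it computed. With $\sigma_{ij}=s_i-s_j$, set

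$$\hat\sigma_{ij}(n)=\theta_{ij}(n)\sigma_{ij}(n)+(1-\theta_{ij}(n))\hat\sigma_{ij}(n-1),\qquad u_i=-\sum_{j\in\mathbb I_i}\hat\sigma_{ij}.\tag{24}$$

This needs one stored number per incoming link and no acknowledgments.

**Theorem 5.** If $\delta\le c(1-q)^2$, then the controller (24) is MS stable on every undirected topology of Section II-A, and $\gamma\le C\lambda_{\min}^{-3/2}$. The constants do not depend on $N$ or $q$.

*Proof.* Start with zero state and zero memory. On an arbitrary finite horizon, write $\|f\|^2=\delta\sum_n\mathbb E|f(n)|^2$. Put $\partial f(n)=f(n)-f(n-1)$ and $\mathcal D=\|M^{1/2}\partial s\|$.

The error $\epsilon=\hat\sigma-\sigma$ satisfies

$$\epsilon(n)=(1-\theta(n))\big(\epsilon(n-1)-\partial\sigma(n)\big).$$

Thus $\|\epsilon\|\le\sqrt q\,(\|\epsilon\|+\sqrt2\,\mathcal D)$, and so $\|\epsilon\|\le C\mathcal D/(1-q)$.

Separate the conditional mean from the innovation in this recursion. If $\mathcal F$ is the filter with impulse response $q^n$, then $u=-Ms+d$ with

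$$d=qM\mathcal F\partial s-\mathcal Fm.\tag{25}$$

The innovations $m_i(n)$ are orthogonal over $i$ and $n$, and $\|m\|\le\|\epsilon\|$.

By (3), $\lambda\sum_n|\partial g_\lambda|\le C$ and $\lambda\sum_n|\partial g_\lambda|^2\le C$. Use the first bound for the first term of (25). Use the second bound and orthogonality for the second term. Since $\mathcal F$ has gain $1/(1-q)$,

$$\mathcal D\le\mathcal D_0+C\delta(1-q)^{-2}\mathcal D,$$

where $\mathcal D_0$ is the loss-free value. Lemma 1, applied mode by mode, gives $\mathcal D_0\le C\delta\lambda_{\min}^{-1/2}\|W\|_{\mathcal L_2}$. For $\delta\le c(1-q)^2$, we conclude that $\mathcal D\le2\mathcal D_0$.

Applying Lemma 1 once more to $W$ and to the two terms of (25) gives

$$\delta\sum_{n,k}\mathbb EV_k\le C\left(\frac{\|W\|_{\mathcal L_2}^2}{\lambda_{\min}^2}+\frac{\mathcal D^2}{\lambda_{\min}(1-q)^2}+\frac{\delta\|m\|^2}{\lambda_{\min}(1-q)^2}\right)\le\frac{C\|W\|_{\mathcal L_2}^2}{\lambda_{\min}^2}.$$

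This is (4). Since $\|d\|\le C\|\epsilon\|$, the bound on $\gamma$ follows as in Theorem 1. A nonzero initial state or memory adds only finite terms independent of the horizon, which proves MS stability. ∎

## VI. Numerical Illustration

Take the parameters $\tau=0.5$ s and $(k_p,k_v,k_a)=(1,2,0.5)$ from [1], with $\delta=0.1$ s. Theorem 3 gives a critical BD size of approximately $4.17/\nu$ for the controller (1). The entries below are values of this leading-order formula, not simulation results.

| Loss probability $q$ | 0.05 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|
| Critical size | 793 | 376 | 167 | 97 |

Without losses, these gains stabilize the BD platoon at every size.

## VII. Conclusion

When independently lost feedback terms are omitted, fixed identical gains cannot stabilize arbitrarily long unpinned stretches of a bounded-range undirected platoon. The admissible length is of order $1/\nu$, and its asymptotic constant is explicit for the bidirectional topology. For that topology, with $\beta\ne0$ and fast sampling, almost every trajectory diverges beyond a length of the same order. The limit can be respected by forming mini-platoons, or removed by holding relative errors and sampling fast enough.

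We have not determined the exact almost sure threshold, and Theorem 4 does not cover other topologies or slow sampling. Bursty losses and non-identical controllers also remain open.

## References

[1] Y. Zheng, S. E. Li, K. Li, and W. Ren, "Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis," arXiv:1611.01412.

[2] Y. Zheng, S. E. Li, J. Wang, D. Cao, and K. Li, "Stability and scalability of homogeneous vehicular platoon: Study on the influence of information flow topologies," *IEEE Trans. Intell. Transp. Syst.*, 2016.

[3] H. Hao and P. Barooah, "Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction," *Int. J. Robust Nonlinear Control*, 2013.

[4] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 2012.

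[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[6] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, 2005.

[7] S. Patterson and B. Bamieh, "Distributed consensus with link failures as a structured stochastic uncertainty problem," *Proc. Allerton Conf.*, 2008.

[8] X. Ma and N. Elia, "Mean square performance and robust yet fragile nature of torus networked average consensus," *IEEE Trans. Control Netw. Syst.*, 2015.

[9] M. A. Gordon, F. J. Vargas, and A. A. Peters, "Mean square stability conditions for platoons with lossy inter-vehicle communication channels," arXiv:2205.14582.

[10] L. Xu, Y. Mo, and L. Xie, "Distributed consensus over Markovian packet loss channels," arXiv:1810.03314.

[11] L. Schenato, "To zero or to hold control inputs with lossy links?" *IEEE Trans. Autom. Control*, 2009.

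[12] D. L. Burkholder, "Explorations in martingale theory and its applications," *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464, Springer, 1991.
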